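# A Logarithmic Resolution Limit in Chaotic Binary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A chaotic network of $N$ binary neurons amplifies a difference in one neuron into a difference in a finite fraction of all neurons. Does the outcome still reveal how large the original difference was? We answer this question for asynchronously updated networks with centered Gaussian couplings and a smooth increasing activation function such as $\tanh$. A fixed number of distinct binary stimuli are written on $L=N^{o(1)}$ neurons of a common random initial state, and all are run with the same couplings and noise. We prove that the Hamming distance between two responses at a fixed time has Gaussian fluctuations of the anomalous size $\sqrt{N\ln N}$. For an observer who knows neither the couplings nor the neuron labels, two stimulus sets become indistinguishable in total variation if and only if their pairwise Euclidean distances agree up to $o(\sqrt{\ln N})$. Classification of random patterns with bit-flip noise, from a fixed number of examples, therefore has a threshold at $L\asymp\ln N$. Far above it, a linear readout is asymptotically perfect. Far below it, no such observer beats chance on new stimuli.

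## I. Introduction

A recurrent network that serves as a reservoir must separate stimuli, but it must also remember which of them were similar. In binary networks the first demand is met in an extreme way. The mean-field distance between two replicas grows at a rate proportional to its square root, so arbitrarily small differences become macroscopic in finite time [1, 2].

Keup, Kühn, Dahmen, and Helias [1] proposed that this chaos is useful for classification. They write stimuli on a few neurons and compare the distance between classes with the distance within a class. In mean-field theory, the gap between the two peaks after $2\ln2$ updates per neuron and grows like $\sqrt N$. They conclude that larger networks can classify better. Bauer, Keup, Kadmon, and Helias [3] have since developed the replica equation into a kernel theory for $N=\infty$.

A gap of order $\sqrt N$, however, is no larger than an ordinary fluctuation of a sum over $N$ neurons. Mean-field theory cannot decide whether it is observable. We therefore ask: *what is the smallest change in the geometry of the stimuli that a large network can register?*

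Here we show that the fluctuations exceed $\sqrt N$ by a factor $\sqrt{\ln N}$, and we determine their law (Section II B). The resulting loss of information affects every readout that treats the neurons symmetrically. The network measures Euclidean distances between stimuli with resolution $\sqrt{\ln N}$, and such readouts learn nothing else about a set of distinct stimuli (Section II C). For a fixed classification task with bit-flip noise, enlarging the network eventually destroys generalization (Section II D). The proofs, given in the appendices, treat the actual network with couplings that are constant in time. They assume no mean-field approximation.

## II. Results

### A. Replicas of a binary network

We use the model of Ref. [1] with zero mean coupling and unit time constant. The couplings $J_{ij}\sim\mathcal N(0,g^2/N)$ are independent, with fixed $g>0$. The activation probability $p=(1+\mathrm T)/2:\mathbb R\to(0,1)$ is a fixed $C^2$ function with

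$$p'>0,\qquad |p''|\le Cp'. \tag{1}$$

This includes $\mathrm T(h)=\tanh(\beta(h-\Theta))$ for every $\beta>0$ and $\Theta$.

There are $n\ge2$ replicas $x^1,\dots,x^n\in\{\pm1\}^N$, one per stimulus, and $n$ is fixed. Each neuron has a Poisson clock of rate one. When the clock of neuron $i$ rings, one uniform number $U\in[0,1]$ is drawn. In every replica, $x_i^a$ is then set to $+1$ if $U\le p(h_i^a)$ and to $-1$ otherwise, where $h^a=Jx^a$.

At time zero, the first $L=N^{o(1)}$ neurons of replica $a$ hold stimulus $a$, an element of $\{\pm1\}^L$. The other neurons hold independent uniform signs, which are common to all replicas and independent of $J$. Probabilities refer to the couplings, this background, and the updates. We write $H^{ab}=\frac14\|x^a-x^b\|^2$ for the Hamming distance, $S,S',S_1,\dots$ for independent standard normal variables, and $\Phi$ for their distribution function.

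The replica equation of Ref. [1], written for $u=\sqrt{H/N}$, is $\dot u=F(u)$ with

$$F(u)=\frac{\phi(u)-u^2}{2u},\qquad 
\phi(u)=\mathbb E\left|p\big(g\sqrt{1-u^2}\,S+guS'\big)-p\big(g\sqrt{1-u^2}\,S-guS'\big)\right|. \tag{2}$$

Replacing $S'$ by $|S'|$ removes the outer absolute value, and shows that $\phi$ extends to a smooth odd function on $(-1,1)$. Thus $F$ is smooth on $[0,1)$, with

$$F(0)=\sqrt{2/\pi}\,g\bar p>0,\qquad \bar p=\mathbb E\,p'(gS).$$

Let $u(t)$ be the solution with $u(0)=0$. Since $F(1)<0$, it increases to a limit below one. We set

$$\lambda=\sqrt N\,F(0),\qquad \chi(t)=\frac{F(u(t))}{F(0)}=\exp\int_0^tF'(u(s))\,ds .$$

### B. Distances fluctuate on the scale $\sqrt{N\ln N}$

**Theorem 1.** *In the setting of Section II A, let the stimuli be distinct. There are random variables $\xi^{ab}$, not depending on $t$, such that for every fixed $t>0$*

$$\sqrt{H^{ab}(t)}=\sqrt N\,u(t)+\chi(t)\Big(\sqrt{H^{ab}(0)}+\tfrac12\sqrt{\ln N}\;\xi^{ab}\Big)+O_{\mathbb P}\big(\sqrt{\ln\ln N}\big). \tag{3}$$

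*As $N\to\infty$, the vector $(\xi^{1a})_{a=2}^n$ converges in law to $\big((S_1+S_a)/\sqrt2\big)_{a=2}^n$.*

The proof is in Appendices A–C. The mechanism is as follows. While $H\ll N$, the drift of $\sqrt H$ is nearly the constant $\lambda$, so deviations of $\sqrt H$ are neither amplified nor damped. The step from $H=j$ to $j+1$ adds about $1/(4j)$ to the quadratic variation of $\sqrt H$. These contributions sum to $\frac14\ln N$, with an equal share from every scale of the cascade.

The gap between two response distances is thus proportional to $\sqrt N\,u(t)\chi(t)$. In the approximation of Ref. [1], $u\chi\propto(1-e^{-t/2})e^{-t/2}$, which gives the peak at $2\ln2$. But the fluctuations of $H^{ab}(t)$ have the scale $\sqrt{N\ln N}\,u(t)\chi(t)$. They follow the same time course as the signal and grow faster with $N$.

### C. The network measures stimulus distances with resolution $\sqrt{\ln N}$

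A better readout might recover the lost information from higher-order overlaps or from the time course of the activity. To cover these possibilities, we define the *record* $\mathcal R$ as the unordered collection of the $N$ paths

$$\big(x_i^1(t),\dots,x_i^n(t)\big)_{N^{-2/5}\le t\le N^{2/5}},\qquad i=1,\dots,N.$$

The record includes the stimulated neurons and keeps the replica indices. It omits the neuron labels and $J$. Some omission is necessary, since an observer who knows the stimulated neurons can read those that have not yet been updated.

The predictions of minimum-norm least squares, ridge regression, nearest-neighbor rules, and dot-product kernel methods are all functions of the record. With i.i.d. readout noise on the neurons, they are randomized functions of it.

**Theorem 2.** *In the setting of Section II A, take two sets of $n$ distinct stimuli, with distances $H^{ab}(0)$ and $\tilde H^{ab}(0)$ and records $\mathcal R$ and $\tilde{\mathcal R}$. Put*

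$$\rho=\frac1{\sqrt{\ln N}}\max_{a<b}\Big|\sqrt{H^{ab}(0)}-\sqrt{\tilde H^{ab}(0)}\Big|.$$

*Then the total variation distance between the laws of the records satisfies*

$$2\Phi(\rho)-1-o(1)\;\le\; d_{\rm TV}(\mathcal R,\tilde{\mathcal R})\;\le\;\sqrt{1-e^{-C_n\rho^2}}+o(1), \tag{4}$$

*where $C_n$ depends only on $n$. In particular, the distance tends to $0$ if and only if $\rho\to0$, and to $1$ if and only if $\rho\to\infty$.*

The lower bound follows from Theorem 1. Take the pair that attains the maximum, and compare $\sqrt{H^{ab}(1)}$ with the midpoint of its two predicted values. The upper bound is proved in Appendices D and E.

Apart from the $o(1)$ terms, neither bound depends on $g$ or on the activation function. If $L=o(\ln N)$, then $\rho\to0$ for any two sets of $n$ distinct stimuli. The network then acts like a hash function: equal stimuli give equal responses, and the record retains nothing else.

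### D. Classification requires of order $\ln N$ stimulated neurons

Consider the task of Ref. [1] with bit flips in place of Gaussian input noise. Draw $P\ge2$ prototypes independently and uniformly from $\{\pm1\}^L$. An example of a class is its prototype with each bit flipped independently with probability $\varepsilon\in(0,\frac12)$. There are $n_{\rm tr}$ labeled training examples per class and one test example from a uniformly chosen class. The numbers $P$, $n_{\rm tr}$, and $\varepsilon$ are fixed, and $L=N^{o(1)}$.

**Corollary.** *(a) Every classifier that uses only the record and the labeled training stimuli, possibly with randomization, has accuracy at most*

$$\frac1P+\mathbb P(\text{the test stimulus equals a training stimulus})+C\sqrt{\frac L{\ln N}}+o(1),$$

*where $C$ depends only on $P$ and $n_{\rm tr}$.*

*(b) Let $L\to\infty$ and $L/\ln N\to\alpha\in[0,\infty]$, and fix $t>0$. Give each class the linear readout whose weight vector is the sum of its training responses at time $t$, and choose the class with the largest output. The accuracy converges to*

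$$\mathbb E\big[\Phi(S+\mu)^{P-1}\big],\qquad \mu=2\sqrt{n_{\rm tr}\alpha}\,\Big(1-2\sqrt{\varepsilon(1-\varepsilon)}\Big). \tag{5}$$

The limit (5) rises from $1/P$ at $\alpha=0$ to $1$ at $\alpha=\infty$. It depends on none of $g$, $p$, and $t$.

*Proof.* (a) Condition on the training stimuli, and merge duplicates, whose responses are identical. Compare any test stimulus outside the training set with one fixed such stimulus. Here $\rho\le\sqrt{L/\ln N}$. By Theorem 2, the law of the output is within $C\sqrt{L/\ln N}+o(1)$ of a law that depends only on the training set. The $o(1)$ is uniform, because the theorem holds for every sequence of stimuli. An output drawn from the latter law is correct with probability $1/P$.

(b) Call the test replica $1$. With probability tending to one, all stimuli are distinct. The ratio $H^{1a}(0)/L$ tends in probability to $2\varepsilon(1-\varepsilon)$ within the test class and to $\frac12$ otherwise. The readout picks the class with the smallest mean of $H^{1a}(t)$.

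Square (3), drop the terms common to all classes, and divide the class means by $2\sqrt N\,u\chi\sqrt{\ln N/(8n_{\rm tr})}$. Their fluctuations become independent standard normals. The correct class has the advantage $\sqrt{8n_{\rm tr}\alpha}\,\big(\sqrt{1/2}-\sqrt{2\varepsilon(1-\varepsilon)}\big)=\mu$. ∎

## III. Discussion

### Network size and performance

Theorem 1 confirms the $\sqrt N$ growth of the signal found in Ref. [1]. The corollary shows that this growth does not yield an indefinite gain in accuracy. For fixed $L$ and a fixed number of examples, only the memorization of training stimuli survives as $N\to\infty$.

This does not conflict with the simulations of Ref. [1]. At $N=500$, the noise scale $\frac12\sqrt{\ln N}$ is about $1.25$, and those simulations use $100$ examples per class. The effect is logarithmic, and by (5) it matters most when examples are few.

### Role of the asynchronous update

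Suppose instead that all neurons are updated once, simultaneously. The new distance is then exactly binomial with parameters $N$ and $\phi(\sqrt{H(0)/N})$. For bounded $H(0)$, its mean is about $2\lambda\sqrt{H(0)}$ and its standard deviation is $O(N^{1/4})$. One parallel sweep therefore distinguishes a one-neuron difference from a two-neuron difference almost perfectly. By Theorem 2, the record of the asynchronous network asymptotically cannot distinguish them at all.

### Relation to earlier work

The replica approach goes back to Derrida and Pomeau [4], and the square-root law for asynchronous networks to van Vreeswijk and Sompolinsky [2]. The leading term in (3) is the prediction of Ref. [1]. It corresponds to the jump of the kernel on the diagonal studied in Ref. [3]. At $N=\infty$, that kernel assigns the same value to all pairs at distance $0<H(0)=o(N)$. Our results say which of these distances a large finite network can tell apart.

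The exponent $\frac12$ is known to be marginal in urn models with feedback [5]. Oliveira [6] showed that at this exponent, the time needed to overturn a proportional lead is exponential in the initial number of balls. This is the one-dimensional counterpart of the scale $L\asymp\ln N$. The additional work here is to control the fixed random couplings, and to treat many replicas and all symmetric readouts at once.

Rigorous mean-field limits for dynamics with Gaussian couplings go back to Refs. [7, 8]. Arnese and Hu [9] recently obtained the rate $N^{-1/2}$ for asymmetric Langevin dynamics, also by conditioning the couplings on the trajectory. These results do not treat replicas that start a microscopic distance apart. There the limiting equation for $H$ is not Lipschitz, and by Theorem 1 the error in $H/N$ is larger than $N^{-1/2}$. The steering argument in Appendix D follows the idea of coupling by change of measure [10].

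### Limitations

We have not determined the optimal constant in the upper bound of (4). The proofs do not cover analog input noise, a number of stimuli that grows with $N$, a background state correlated with $J$, or an observer who knows $J$. Whether spiking networks obey the same limit is open.

## Appendices

Constants $c,C>0$ do not depend on $N$ or on the stimuli, and "w.h.p." means with probability tending to one. We write $J_i$ for row $i$ of $J$ and $\gamma$ for its Gaussian law. Integrating (1) gives

$$p'\le C\min(p,1-p),\qquad p'(h+h')\le e^{C|h'|}p'(h). \tag{6}$$

In particular, $p$ and $p'$ are bounded and Lipschitz. Standard facts on martingales and on likelihoods of point processes can be found in Ref. [11].

### A. Perturbations grow at least quadratically

In Appendices A–C we fix a horizon $t_+<\infty$ and two replicas $x,y$ at distance $H$, with $1\le H(0)\le L$. Put

$$X=\sqrt H,\qquad f(h,h')=|p(h)-p(h')|,\qquad B=\sum_i f(J_ix,J_iy).$$

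After an update of neuron $i$, the replicas disagree at $i$ with probability $f(J_ix,J_iy)$. Given $J$, the distance therefore increases and decreases by one at rates $B^+$ and $B^-$ that satisfy

$$B^+-B^-=B-H,\qquad B-H\le B^+\le B,\qquad B^-\le H. \tag{7}$$

**Lemma 1.** *W.h.p., $B\le C\sqrt{NH}$ for all pairs of states. Moreover, $\sup_{t\le t_+}(1+Nt^2)/H(t)=O_{\mathbb P}(1)$.*

*Proof.* W.h.p. $\|J\|\le3g$. This gives $B\le C\sqrt N\,\|J(x-y)\|\le C\sqrt{NH}$. It also shows that, for each state $x$, at most $0.09N$ rows have $|J_ix|>10g$.

Fix $v\in\{0,\pm2\}^N$ with $H\ge1$ nonzero entries. The events $|J_iv|\ge g\sqrt{H/N}$ are independent and have probability above $0.6$. By Hoeffding's inequality, at least $N/2$ of them occur, except with probability $e^{-N/50}$. For small $\delta$, at most $e^{N/100}$ such vectors have $H\le\delta N$. Hence, w.h.p., every pair with $H\le\delta N$ satisfies

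$$B\ge0.32\,N\cdot g\sqrt{H/N}\,\min_{|h|\le10g}p'(h)=c\sqrt{NH}.$$

Fix such a $J$, and decrease $\delta$ if necessary. By (7), while $1\le H\le\delta N$, each jump of $H$ is upward with conditional probability at least $\frac34$. From $H=1$, it is downward with probability $O(N^{-1/2})$.

Comparison with a biased random walk shows that w.h.p. $H$ exceeds $\delta N$ before hitting $0$. After that, each excursion below $\delta N$ reaches $\delta N/2$ with probability at most $e^{-cN}$. There are $O_{\mathbb P}(N)$ updates before $t_+$, so w.h.p. no excursion does.

On $1\le H\le\delta N$, the generator $\mathcal L$ of the dynamics satisfies

$$e^{X}\mathcal Le^{-X}\le-\frac{B^+}{6X}+\frac{2B^-}{X}\le-c\sqrt N$$

for small $\delta$. Thus $e^{c\sqrt Nt-X(t)}$ is a supermartingale until $H$ leaves this range. With probability at least $1-e^{-a}$, we have $X(t)\ge c\sqrt Nt-a$ up to that time. Combining these bounds gives

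$$X(t)\ge\min\Big\{\max\big(1,c\sqrt Nt-a\big),\sqrt{\delta N/2}\Big\}\quad\text{for all }t\le t_+,$$

with probability at least $1-e^{-a}-o(1)$. ∎

### B. Concentration of the disagreement rate

If the states were independent of $J$, then $B$ would be a sum of independent terms with total mean $N\phi(\sqrt{H/N})$ and fluctuations $O(\sqrt H)$. The next lemma recovers this precision for the true dynamics.

**Lemma 2.**
$$\int_0^{t_+}\frac{\big|B(t)-N\phi\big(\sqrt{H(t)/N}\big)\big|}{\sqrt{H(t)}}\,dt=O_{\mathbb P}(1).$$

*Proof.* By Lemma 1, it suffices to work on the event

$$\mathcal E=\{H(t)\ge\kappa(1+Nt^2)\text{ for all }t\le t_+\}$$

for an arbitrary fixed $\kappa>0$. Constants may depend on $\kappa$ and $t_+$.

Until the final step, we condition on the clocks and the initial state. We use the following notation.

- Update $m$ occurs at time $t_m$ at neuron $i_m$ and has outcome $o_m\in\{\pm1\}^2$.
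- $z_m=(x_m,y_m)$ is the $N\times2$ state matrix after update $m$, and $\mathcal F_m=\sigma(o_1,\dots,o_m)$.
- $m_t$ is the number of updates up to time $t$, and $n_i$ is the number of updates of neuron $i$ up to $t_+$.
- $\pi_o(h,h')$ is the probability of outcome $o$ given the two inputs.
- $\zeta$ is the first $m$ with $H(z_{m-1})<\kappa(1+Nt_m^2)$.

Note that $\{m<\zeta\}\in\mathcal F_{m-1}$, and that $\zeta>m_{t_+}$ on $\mathcal E$.

*Step 1: conditioning the couplings on the trajectory.* The likelihood of the outcomes factorizes over rows. Given $\mathcal F_m$, the rows are therefore independent, with laws

$$\mu_{i,m}(d\omega)\propto\prod_{l\le m,\ i_l=i}\pi_{o_l}(\omega z_{l-1})\;\gamma(d\omega).$$

For a pair of states $z$, let $f_z(\omega)=f(\omega z)$, so that $\gamma(f_z)=\phi(\sqrt{H(z)/N})$. By conditional independence, the variance of $B(t)$ given $\mathcal F_{m_t}$ is at most $CH(t)\,\mathbb E[\|J\|^2\mid\mathcal F_{m_t}]$. Hence

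$$\mathbb E\left[\frac{|B(t)-\mathbb E[B(t)\mid\mathcal F_{m_t}]|}{\sqrt{H(t)}};\,\mathcal E\right]\le C. \tag{8}$$

For fixed $z$, the variables

$$\Delta_m(z)=\mathbf 1_{m<\zeta}\,\big(\mu_{i_m,m}-\mu_{i_m,m-1}\big)(f_z)$$

are martingale differences. On $\mathcal E$,

$$\mathbb E[B(t)\mid\mathcal F_{m_t}]-N\phi\big(\sqrt{H(t)/N}\big)=\sum_{m\le m_t}\Delta_m(z)\Big|_{z=z_{m_t}}. \tag{9}$$

We will bound this sum uniformly in $z$. This is possible because it depends on $z$ only through $\theta_*(z)=H(z)/N$ and the slowly varying overlaps $\theta_l(z)=z^{\mathsf T}z_l/N$.

*Step 2: dependence on the overlaps.* Let

$$G_l=|\nabla\ln\pi_{o_l}|(J_{i_l}z_{l-1}),\qquad \Gamma_{i,m}=\sum_{l\le m,\ i_l=i}\mathbb E[G_l\mid\mathcal F_m].$$

We claim that, for $m<\zeta$,

$$|\mu_{i,m}(f_z)-\mu_{i,m}(f_{z'})|\le C|\theta_*(z)-\theta_*(z')|^{1/2}+C\,\Gamma_{i,m}\max_{l<m}|\theta_l(z)-\theta_l(z')|, \tag{10}$$

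where matrices carry the maximum norm.

Under $\gamma$, the vectors $W=\omega z$, $W'=\omega z'$, and $Y=(\omega z_{l-1})_{l\le m,\,i_l=i}$ are jointly Gaussian. If $\ell(Y)$ denotes the product of the $\pi_{o_l}$, then $\mu_{i,m}(f_z)=\mathbb E[f(W)\ell(Y)]/\mathbb E\ell(Y)$.

We first equalize the covariances of $W$ and $W'$ by adding independent Gaussian vectors, whose covariances are the negative and positive parts of the difference. Since $f$ is Lipschitz, this costs the first term of (10). Now only the cross-covariances with $Y$ differ, by $g^2(\theta_{l-1}(z)-\theta_{l-1}(z'))$.

Interpolate linearly between the two covariance matrices, which leaves the law of $Y$ unchanged. By Gaussian integration by parts (Price's theorem), the derivative of $\mathbb E[f(W)\ell(Y)]$ is the sum of the covariance differences multiplied by $\mathbb E[\partial f(W)\,\partial\ell(Y)]$. This gives the second term, because $\nabla f$ is bounded and $\mathbb E\|\nabla\ell(Y)\|_1/\mathbb E\ell(Y)\le C\Gamma_{i,m}$.

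To justify the differentiation, mollify $f$ and $\ell$ and pass to the limit. This is legitimate because $\ell$ is Lipschitz and is $C^1$ except where the two inputs of some update coincide. That event has probability zero for $m<\zeta$.

The left side of (10) is also at most one, and $\min(1,a)\le a^{3/4}$. Therefore

$$|\Delta_m(z)-\Delta_m(z')|\le\Lambda_m\,d_m\big(\theta(z),\theta(z')\big), \tag{11}$$

where, with $C\ge1$,

$$d_m(\theta,\theta')=|\theta_*-\theta_*'|^{1/2}+\max_{l<m}|\theta_l-\theta_l'|^{3/4},\qquad
\Lambda_m=C\,\mathbf 1_{m<\zeta}\big(1+\Gamma_{i_m,m}^{3/4}+\Gamma_{i_m,m-1}^{3/4}\big).$$

*Step 3: moments of $\Lambda_m$.* The outcome probabilities are $p(\min(h,h'))$, $1-p(\max(h,h'))$, $f(h,h')$, and $0$. By (6),

$$f(h,h')\ge c\max\big(p'(h),p'(h')\big)\min\big(1,|h-h'|\big).$$

Summing over the outcomes of positive probability gives

$$\sum_o\pi_o|\nabla\ln\pi_o|^{3/2}\le C\big(1+|h-h'|^{-1/2}\big).$$

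Let $i=i_l$. Given the rows and uniform numbers of all other neurons, $z_{l-1}$ is determined by the earlier outcomes of neuron $i$. So $x_{l-1}-y_{l-1}$ belongs to a list of at most $4^{n_i}$ vectors, and this list is independent of $J_i$. On $\{l<\zeta\}$, only vectors $v$ with $\|v\|^2\ge4\kappa Nt_l^2$ can occur, and each of them has $\mathbb E|J_iv|^{-1/2}\le Ct_l^{-1/2}$. Thus

$$\mathbb E\big[G_l^{3/2};\,l<\zeta\big]\le C\,4^{n_{i_l}}t_l^{-1/2}.$$

Jensen's inequality now gives

$$V_t:=\sum_{m\le m_t}\mathbb E\Lambda_m^2\le C\sum_{l\le m_t}n_{i_l}^{3/2}\,4^{n_{i_l}}\,t_l^{-1/2}. \tag{12}$$

The average of the right side over the Poisson clocks is at most $CN\sqrt t$.

*Step 4: chaining.* Let $\mathcal T$ be the set of all $\theta=(\theta_*,\theta_0,\dots,\theta_{m_t-1})$ with

$$\theta_*\in[0,1],\qquad \theta_l\in[-1,1]^{2\times2},\qquad |\theta_l-\theta_{l-1}|\le2/N.$$

This set does not depend on the outcomes, and it contains every $\theta(z)$. The usual covering of Lipschitz functions gives a $\delta$-net of $\mathcal T$ in the metric $d_{m_t}$ whose log-cardinality is at most $C(1+m_t/N)\delta^{-4/3}$.

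Extend the increments to $\mathcal T$ and recenter them:

$$\tilde\Delta_m(\theta)=\min_z\big\{\Delta_m(z)+\Lambda_md_m(\theta,\theta(z))\big\},\qquad
\Xi(\theta)=\sum_{m\le m_t}\Big(\tilde\Delta_m(\theta)-\mathbb E[\tilde\Delta_m(\theta)\mid\mathcal F_{m-1}]\Big).$$

Each $\tilde\Delta_m$ is $\Lambda_m$-Lipschitz and bounded by $C\Lambda_m$. The event $d_m(\theta,\theta(z))=0$ lies in $\mathcal F_{m-1}$. On it, (11) gives $\tilde\Delta_m(\theta)=\Delta_m(z)$, so the recentering term vanishes. Hence $\Xi(\theta(z))=\sum_m\Delta_m(z)$ for all $z$ simultaneously.

Martingale differences $D_m$ with values in $\ell_q$, $q\ge2$, satisfy [12]

$$\mathbb E\Big\|\sum_mD_m\Big\|_q^2\le(q-1)\sum_m\mathbb E\|D_m\|_q^2 .$$

Take any $\mathcal N$ pairs $(\theta,\theta')$ at distance at most $\delta$, and choose $q=2+\ln\mathcal N$. The inequality yields

$$\mathbb E\max|\Xi(\theta)-\Xi(\theta')|\le C\delta\sqrt{(1+\ln\mathcal N)V_t}.$$

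For a single $\theta$, we have $\mathbb E|\Xi(\theta)|\le C\sqrt{V_t}$. Chaining along the nets with $\delta=2^{-j}$ therefore gives

$$\mathbb E\sup_{\mathcal T}|\Xi|\le C\sqrt{(1+m_t/N)V_t}\;\sum_{j\ge0}2^{-j/3}.$$

Finally, average over the clocks. By (12) and the Cauchy–Schwarz inequality, the right side has mean at most $C\sqrt N\,t^{1/4}$. On $\mathcal E$ we have $\sqrt{H(t)}\ge\sqrt{\kappa N}\,t$. By (8) and (9), the integrand of the lemma thus has expectation at most $C(1+t^{-3/4})$ on $\mathcal E$. This bound is integrable. ∎

### C. Proof of Theorem 1

We now work in the full filtration, which includes $J$. The jumps of $X$ have size $1/(2X)+O(X^{-3})$. By (7) and Lemma 1, the drift of $X$ is

$$\frac{B-H}{2X}+O\big(\sqrt N/H\big).$$

By Lemma 1, the error term has integral $O_{\mathbb P}(1)$. Lemma 2 then gives, uniformly for $t\le t_+$,

$$X(t)=X(0)+\sqrt N\int_0^tF\big(X/\sqrt N\big)\,ds+M(t)+O_{\mathbb P}(1). \tag{13}$$

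Here $M$ is a martingale with jumps bounded by one, and w.h.p.

$$\frac{d\langle M\rangle}{dt}\le\frac{C\sqrt N}{X}\le O_{\mathbb P}(1)\,\frac{\sqrt N}{1+\sqrt N\,t}. \tag{14}$$

*Linearization.* By (14) and Lenglart's inequality, $\sup|M|=O_{\mathbb P}(\sqrt{\ln N})$. Put $Y=X-\sqrt Nu$. Apply Gronwall's inequality until $X/\sqrt N$ exceeds a fixed level between $u(\infty)$ and $1$. It shows that w.h.p. this does not happen before $t_+$, and that

$$\sup_{t\le t_+}|Y|=O_{\mathbb P}\big(\sqrt L+\sqrt{\ln N}\big). \tag{15}$$

Since $Y^2/\sqrt N\to0$ in probability, (13) becomes

$$Y(t)=X(0)+\int_0^tF'(u)\,Y\,ds+M(t)+O_{\mathbb P}(1).$$

Let $t^*=1/\ln N$. By (14), $M(t)-M(t^*)$ is $O_{\mathbb P}(\sqrt{\ln\ln N})$ uniformly on $[t^*,t_+]$. The integral of its absolute value over $[0,t^*]$ is $o_{\mathbb P}(1)$. Solving the linear equation gives

$$Y(t)=\chi(t)\big(X(0)+M(t^*)\big)+O_{\mathbb P}\big(\sqrt{\ln\ln N}\big),\qquad t^*\le t\le t_+ .$$

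This is (3), with $\xi^{ab}=2M^{ab}(t^*)/\sqrt{\ln N}$.

*Covariance.* Let $t_*=L\ln N/\sqrt N$. By (14), the interval $[0,t_*]$ contributes $o_{\mathbb P}(\ln N)$ to all brackets. On $[t_*,t^*]$, (15) gives $X^{ab}=(1+o_{\mathbb P}(1))\lambda t$ uniformly, and hence $N\phi(X^{ab}/\sqrt N)=(2+o_{\mathbb P}(1))\lambda^2t$. By Lemma 2, for $a\ne b$,

$$\int_{t_*}^{t^*}\frac{B^{ab}}{\lambda^2t^2}\,dt=(2+o_{\mathbb P}(1))\ln\frac{t^*}{t_*}=(1+o_{\mathbb P}(1))\ln N.$$

Consider an update of a neuron $i$ on which replicas $1,a,b$ agree. It increases both $H^{1a}$ and $H^{1b}$ with probability

$$\tfrac12\big[f(h_i^1,h_i^a)+f(h_i^1,h_i^b)-f(h_i^a,h_i^b)\big].$$

There are at most $H^{1a}+H^{1b}$ other neurons. Therefore, on $[t_*,t^*]$,

$$\frac{d\langle M^{1a},M^{1b}\rangle}{dt}=(1+o_{\mathbb P}(1))\,\frac{B^{1a}+B^{1b}-B^{ab}}{8\lambda^2t^2}+O_{\mathbb P}(1),$$

where $B^{aa}=0$. Thus $\langle M^{1a},M^{1b}\rangle(t^*)/\ln N$ converges in probability to $\frac14$ if $a=b$, and to $\frac18$ otherwise. The jumps are bounded, so the martingale central limit theorem completes the proof. ∎

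### D. Coupling two birth processes

Call $\sigma=(x_i^1,\dots,x_i^n)$ the *type* of neuron $i$, and let $\Sigma$ be the set of the $2^n-2$ nonconstant types. A vector of counts $K\in\mathbb N^\Sigma$ determines the distances through the linear map

$$(\Pi K)^{ab}=\sum_{\sigma:\,\sigma^a\ne\sigma^b}K_\sigma .$$

For $z\in\mathbb R^n$, let

$$w_\sigma(z)=\Big(\min_{a:\sigma^a=1}z^a-\max_{a:\sigma^a=-1}z^a\Big)_+ .$$

This is the length of the set of thresholds that cut $z$ into the pattern $\sigma$. Consequently,

$$\sum_{\sigma\in\Sigma}w_\sigma(z)=\operatorname{osc}z:=\max z-\min z,\qquad\sum_{\sigma:\,\sigma^a\ne\sigma^b}w_\sigma(z)=|z^a-z^b|.$$

Define $r_\sigma(H)=\sqrt{2\pi}\,\mathbb E\,w_\sigma(Z)$, where $Z$ is a centered Gaussian vector with $\mathbb E(Z^a-Z^b)^2=H^{ab}$. Such a vector exists when $H=\Pi K$, and also when $H$ is near the all-ones array $\mathbf 1$. Near $\mathbf 1$, the differences $Z^a-Z^1$ are jointly nondegenerate, so $r$ is smooth and strictly positive there.

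The map $r$ is homogeneous of degree $\frac12$, and $\Pi r(H)=2\sqrt H$ entrywise. Its derivative $A$ at $\mathbf 1$ therefore satisfies

$$\Pi A=\mathrm{Id}. \tag{16}$$

The *birth process* $K(s)$ increases $K_\sigma$ by one at rate $r_\sigma(\Pi K)$. It starts from the type counts of the stimuli. Put

$$s_1=(L\ln N)^4,\qquad s_2=N^{1/50},\qquad \ell=\ln(s_2/s_1)\sim\tfrac1{50}\ln N .$$

**Lemma 3.** *For the two stimulus sets of Theorem 2,*
$$d_{\rm TV}\big(K(2s_2),\tilde K(2s_2)\big)\le\sqrt{1-e^{-C_n\rho^2}}+o(1).$$

*Proof.* In this proof, constants depend only on $n$.

*Step 1: the geometry becomes equilateral.* Each distance $H=(\Pi K)^{ab}$ is itself a pure birth process with rates $2\sqrt j$. It reaches $j$ at time

$$\sqrt j-\sqrt{H(0)}+O(1)+\sum_{i=H(0)}^{j-1}\frac{e_i-1}{2\sqrt i},$$

where the $e_i$ are independent unit exponentials. The last sum has variance at most $\frac14(1+\ln j)$. Kolmogorov's maximal inequality, summed over dyadic scales for the second claim, gives

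$$\sqrt{H(s_1)}=s_1+\sqrt{H(0)}+O_{\mathbb P}\big(\sqrt{\ln s_1}\big), \tag{17}$$

$$\big|\sqrt{H(s)}-s\big|\le s^{1/8}\quad\text{for all }s\ge s_1,\text{ w.h.p.} \tag{18}$$

Under (18), every rate $r_\sigma$ lies between $cs$ and $Cs$. In particular, w.h.p. the number of births of each type by time $2s_2$ lies between $cs_2^2$ and $Cs_2^2$.

We next construct a process $\hat K$ that starts at $\tilde K(0)$ and is steered onto $K$. If its intensities are $\hat r_\sigma$, the likelihood formula for point processes and Jensen's inequality give

$$\mathrm{KL}\big(\hat K\,\|\,\tilde K\big)\le\mathbb E\int_0^{2s_2}\sum_\sigma\frac{\big(\hat r_\sigma-r_\sigma(\Pi\hat K)\big)^2}{r_\sigma(\Pi\hat K)}\,ds, \tag{19}$$

where the integrand is zero whenever the two rates agree.

Until time $s_1$, let $\hat K$ run with its natural rates, independently of $K$. Put $V=\hat K-K$ and $v=\Pi V(s_1)/s_1$. By (17) and $\ln s_1=o(\ln N)$, there is a deterministic sequence $\epsilon_N\to0$ such that w.h.p.

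$$|v|\le C(\rho+\epsilon_N)\sqrt{\ln N}\le Cs_1^{1/8}. \tag{20}$$

If (20) fails, we never steer. If (18) fails for $K$, or (22) below fails, we return to the natural rates from that moment on. During steering, the two processes have simultaneous births of type $\sigma$ at the smaller of their two rates.

*Step 2: removing the difference in distances.* On $[s_1,s_2]$, use

$$\hat r=r(\Pi K)+A\psi'(s),\qquad\psi(s)=v\,s\,\frac{\ln(s_2/s)}{\ell}.$$

Then $\psi(s_1)=\Pi V(s_1)$, $\psi(s_2)=0$, and $\psi'=\psi/s-v/\ell$. The rates $\hat r_\sigma$ are positive because $|\psi'|\le Cs^{1/8}$. Using (16), we obtain

$$V(s)=V(s_1)+A\big(\psi(s)-\psi(s_1)\big)+\mathcal M(s),\qquad\Pi V=\psi+\Pi\mathcal M, \tag{21}$$

where $\mathcal M$ is a martingale with bracket at most $Cs^{9/8}$. By Doob's inequality on dyadic scales, w.h.p.

$$|\mathcal M(s)|\le s^{3/4}\quad\text{throughout this step.} \tag{22}$$

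While we steer, both $\Pi K/s^2$ and $\Pi\hat K/s^2$ equal $\mathbf 1+O(s^{-7/8})$. Homogeneity and Taylor's formula give

$$r(\Pi\hat K)-r(\Pi K)=A\,\Pi V/s+O(s^{-3/4})=A\psi/s+O(s^{-1/4}).$$

Hence $\hat r-r(\Pi\hat K)=-Av/\ell+O(s^{-1/4})$. This step contributes to (19) at most

$$C\int_{s_1}^{s_2}\Big(\frac{|v|^2}{\ell^2}+s^{-1/2}\Big)\frac{ds}s\le C\rho^2+o(1).$$

*Step 3: exact merging.* By (21) and (22), $|V(s_2)|\le Cs_1^2+s_2^{3/4}\le2s_2^{3/4}$. On $[s_2,2s_2]$, use

$$\hat r_\sigma=r_\sigma(\Pi K)-4s_2^{-1/4}\operatorname{sgn}V_\sigma .$$

Each $|V_\sigma|$ then decreases by one at rate $4s_2^{-1/4}$ until it reaches zero, where it stays. So $\hat K(2s_2)=K(2s_2)$ w.h.p. In this step, $\hat r-r(\Pi\hat K)=O(s_2^{-1/4})$, which contributes $o(1)$ to (19).

The lemma follows from the Bretagnolle–Huber inequality $d_{\rm TV}\le\sqrt{1-e^{-\mathrm{KL}}}$ [13]. ∎

### E. Reduction of the network to the birth process

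Matching the type counts is not yet enough, because the early history is correlated with the couplings that drive the later dynamics. The next lemma shows that this correlation carries no further information into the record. Together with Lemma 3, it proves the upper bound in Theorem 2, since a Markov kernel cannot increase total variation.

**Lemma 4.** *There is a Markov kernel $\mathcal K_N$, not depending on the stimuli, such that for $n$ distinct stimuli the law of $\mathcal R$ is within total variation $o(1)$ of $\mathbb E\,\mathcal K_N(K(2s_2),\cdot)$.*

*Proof.* Let $t_0=2s_2/\lambda\asymp N^{-0.48}$, which precedes the window of the record. Let $\mathbb P$ be the joint law of the initial state, the couplings, and the list of updates up to $t_0$ with their resulting types. Given the input vector $h\in\mathbb R^n$, an update produces the two constant types with probabilities

$$\pi_+(h)=p(\min h),\qquad\pi_-(h)=1-p(\max h).$$

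It produces $\sigma\in\Sigma$ with probability $\pi_\sigma(h)=w_\sigma(p(h^1),\dots,p(h^n))$.

*Step 1: a comparison law.* Define $\mathbb Q$ with the same law of the initial state, as follows. Let $I$ be the set of neurons whose initial type is nonconstant.

1. Run $K(\lambda t)$ for $t\le t_0$. At its $l$-th birth, with time $t_l$ and type $\sigma_l$, choose a neuron $i_l$ uniformly among the $N_l$ neurons outside $I\cup\{i_1,\dots,i_{l-1}\}$. Update it to type $\sigma_l$. Let $D=I\cup\{i_1,i_2,\dots\}$. Neurons in $D$ have no other updates before $t_0$. (If the births exhaust the network, which has vanishing probability, use a cemetery state.)

2. Put
$$\hat h_i=\sum_{j\notin D}J_{ij}x_j(0)\in\mathbb R,\qquad Z_i(t)=\Big(\sum_{j\in D}J_{ij}x_j^a(t)\Big)_{a\le n},$$
where we drop the replica index for neurons outside $D$. Draw the rows independently. Row $i_l$ has density proportional to $p'(\hat h_{i_l})\,w_{\sigma_l}(Z_{i_l}(t_l-))$ with respect to $\gamma$. All other rows have law $\gamma$.

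3. Run the neurons outside $D$ as a single network with couplings $J_{D^cD^c}$, identically in all replicas.

For every $i$, put $\tilde h_i(t)=\sum_{j\notin D}J_{ij}x_j(t)$, so that $h_i^a=\tilde h_i+Z_i^a$. Let $\eta=\max_i\sum_{j\in D}|J_{ij}|$, which bounds every $|Z_i^a|$.

By Appendix D, $|D|\le CN^{0.04}$ w.h.p. under $\mathbb Q$. Since $w_\sigma$ is homogeneous of degree one, each $N\|J_{iD}\|^2/g^2$ is, given item 1, chi-squared with $|D|$ or $|D|+1$ degrees of freedom. Hence, w.h.p.,

$$\eta\le CN^{-0.46}. \tag{23}$$

*Step 2: $d_{\rm TV}(\mathbb P,\mathbb Q)\to0$.* The total variation equals $\mathbb E_{\mathbb Q}(1-d\mathbb P/d\mathbb Q)_+$, where $d\mathbb P/d\mathbb Q$ is the ratio of densities. It suffices to show that this ratio tends to one in $\mathbb Q$-probability.

Under $\gamma$, the variables $\hat h_i$ and $Z_i$ are independent, and $\mathbb E(Z_i^a-Z_i^b)^2=4g^2H^{ab}/N$. The definitions of $r$ and $\lambda$ thus give

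$$\lambda r_\sigma(\Pi K)=N\bar p\,\gamma\big(w_\sigma(Z_i)\big). \tag{24}$$

Write $\hat p=\gamma(p'(\hat h_i))=\bar p\,(1+O(|D|/N))$. Let $R=\lambda\sum_\sigma r_\sigma(\Pi K)$ be the total birth rate, and let $p_+=p$ and $p_-=1-p$.

Given $J$, the update list has $\mathbb P$-density $e^{-Nt_0}\prod\pi$. Dividing by the density of $\mathbb Q$ and using (24), we get

$$\ln\frac{d\mathbb P}{d\mathbb Q}=-|D|t_0+\sum_l\ln\frac{N_l\hat p}{N\bar p}+\sum_l\ln\frac{\pi_{\sigma_l}(h_{i_l})}{p'(\hat h_{i_l})\,w_{\sigma_l}(Z_{i_l})}+\left[\int_0^{t_0}R\,dt+\sum_{\text{updates in }D^c}\ln\frac{\pi_\pm(h_i)}{p_\pm(\tilde h_i)}\right]. \tag{25}$$

All inputs are evaluated just before the update. The first two terms are $O(|D|t_0+|D|^2/N)$ and vanish.

By the mean value theorem and (6), each summand of the third term is $O(\eta+|\tilde h_{i_l}-\hat h_{i_l}|)$. Given item 1 and the initial state, the entries $J_{i_lD^c}$ have bounded density with respect to their Gaussian law. They are also independent of item 3, in which on average at most $Nt_0$ neurons change. So $\mathbb E|\tilde h_{i_l}-\hat h_{i_l}|\le C\sqrt{t_0}$. The third term is therefore of order $|D|(\eta+\sqrt{t_0})=O(N^{-0.2})$ in probability.

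It remains to treat the bracket. By (6), each summand there is $O(\eta)$. Given items 1 and 2, the sum differs from its compensator by a martingale of variance $O(Nt_0\eta^2)=o(1)$. The compensator rate of neuron $i$ is

$$\sum_\pm p_\pm\ln\frac{\pi_\pm}{p_\pm}=\pi_++\pi_--1+O(\eta^2)=-p'(\hat h_i)\operatorname{osc}Z_i+O\big(\eta^2+\eta|\tilde h_i-\hat h_i|\big).$$

W.h.p. $\|J_{D^cD^c}\|\le3g$ and at most $2Nt_0$ updates occur. Then $\sum_{i\notin D}|\tilde h_i-\hat h_i|\le CN\sqrt{t_0}$ throughout. The errors therefore add up to

$$O\big(Nt_0\eta(\eta+\sqrt{t_0})\big)=O(N^{-0.18}).$$

Given item 1 and the initial state, the remaining term

$$\sum_{i\notin D}p'(\hat h_i)\int_0^{t_0}\operatorname{osc}Z_i\,dt$$

is a sum of independent variables with total variance $O(t_0^2|D|)=o(1)$. By (24), its mean is $(1+O(|D|/N))\int_0^{t_0}R\,dt$. Since $\int_0^{t_0}R\,dt=O(N^{0.04})$, the bracket in (25) tends to zero.

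*Step 3: erasing the block $J_{DD}$.* Start from $\mathbb Q$ at time $t_0$. Run the true dynamics twice with the same clocks and uniform numbers, once with $J$ and once with $J_{DD}$ replaced by zero. As long as the two runs agree, their inputs differ only on $D$, and by at most $\eta$. They therefore separate before time $N^{2/5}$ with probability at most $CN^{2/5}|D|\eta$, which by (23) is $O(N^{-0.02})$ w.h.p. We may thus generate the record with $J_{DD}=0$.

*Step 4: hiding the stimulated neurons.* Condition on $K(2s_2)$. Relabel the neurons in $D$ by type, in random order within each type, and put the neurons in $D^c$ in random order. This does not change the record.

The blocks $J_{D^cD^c}$ and $J_{D^cD}$ are independent Gaussian matrices. The data that generate the record now depend on the stimuli in only two ways.

- Given the initial signs on $D^c$, the rows $J_{iD^c}$ with $i\in D$ are independent. Their law is the Gaussian law tilted by $p'(\hat h_i)/\hat p$, except for the at most $L$ rows with $i\in I$, which are not tilted.
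- The initial signs on $D^c$ are independent and uniform, except for at most $L$ prescribed ones.

Both exceptions are removed by the following observation. Insert one sample from a law $\nu'$ at a uniform position among $k$ independent samples from a law $\nu$. The resulting density with respect to $\nu^{\otimes(k+1)}$ is the average of $d\nu'/d\nu$ over the $k+1$ coordinates. By the Cauchy–Schwarz inequality, the two laws are within total variation $\sqrt{\chi^2(\nu'\|\nu)/(k+1)}$, where $\chi^2$ is the chi-squared divergence.

For the rows, this divergence is $\hat p\,\gamma(1/p'(\hat h_i))-1$, which is bounded by (6). W.h.p. each type has at least $cs_2^2$ tilted rows. Replacing the exceptional rows one at a time therefore costs $O(L/s_2)$. Replacing the prescribed signs afterwards costs $O(L/\sqrt N)$. Both costs vanish because $L=N^{o(1)}$.

After these replacements, the law of the record depends only on $K(2s_2)$. This law is the kernel $\mathcal K_N$. ∎

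## References

1. C. Keup, T. Kühn, D. Dahmen, and M. Helias, *Transient chaotic dimensionality expansion by recurrent networks*, Phys. Rev. X **11**, 021064 (2021); arXiv:2002.11006.
2. C. van Vreeswijk and H. Sompolinsky, *Chaotic balanced state in a model of cortical circuits*, Neural Comput. **10**, 1321 (1998).
3. J. Bauer, C. Keup, J. Kadmon, and M. Helias, *Discrete signaling mediates chaotic regularization in recurrent neural networks*, arXiv:2606.04426 (2026).
4. B. Derrida and Y. Pomeau, *Random networks of automata: a simple annealed approximation*, Europhys. Lett. **1**, 45 (1986).
5. K. Khanin and R. Khanin, *A probabilistic model for the establishment of neuron polarity*, J. Math. Biol. **42**, 26 (2001).
6. R. Oliveira, *Balls-in-bins processes with feedback and Brownian motion*, Combin. Probab. Comput. **17**, 87 (2008).
7. G. Ben Arous and A. Guionnet, *Large deviations for Langevin spin glass dynamics*, Probab. Theory Relat. Fields **102**, 455 (1995).
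8. M. Grunwald, *Sanov results for Glauber spin-glass dynamics*, Probab. Theory Relat. Fields **106**, 187 (1996).
9. M. Arnese and K. Hu, *Quantitative propagation of chaos and universality for asymmetric Langevin spin glass dynamics*, arXiv:2604.05234 (2026).
10. M. Arnaudon, A. Thalmaier, and F.-Y. Wang, *Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below*, Bull. Sci. Math. **130**, 223 (2006).
11. J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed. (Springer, 2003).
12. I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab. **22**, 1679 (1994).
13. J. Bretagnolle and C. Huber, *Estimation des densités: risque minimax*, Z. Wahrsch. Verw. Gebiete **47**, 119 (1979).
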